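# A Fifth-Root Law for Pure-State Fidelity Estimation on Random Local Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many replicas of an unknown pure $N$-qubit state are needed to certify its fidelity when each qubit is measured along a uniformly random axis. The task is to accept targets within infidelity $\epsilon$ of a reference state without certifying a state at infidelity $K\epsilon$ or more, where $\epsilon\ge1/N$ and $K\epsilon\le1/4$. For every reference generated on a ring by a fixed injective matrix product tensor, and for $K\ge C\ln^3N$, the answer is $\exp[(N/K^2)^{1/5}]$, up to logarithmic factors in the exponent and polynomial prefactors. The lower bound holds for all $K>1$, for arbitrary data processing, and also for product and W references. For product references, the same exponent $1/5$ governs estimation to a small fixed additive error. Purity is essential: with mixed targets the exponent is $1/3$.

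## I. Introduction

Quantum devices now hold far more qubits than conventional state tomography can handle. Scalable schemes fit a compact model, usually a matrix product state (MPS), to local measurements. The fit is useful only if one can also tell how close it is to the state in the laboratory.

Wang *et al.* [1] proposed to obtain both from a single data set. They measure each replica of a pure target once on a random local basis, train an MPS, and infer its fidelity from the training history. This estimate is meant to need neither extra measurements nor prior knowledge of the target. In their simulations on compact MPS targets, the number of replicas grows linearly with $N$.

Rigorous methods give less from such data. The parent-Hamiltonian witness [2] can overstate the infidelity by a factor of order $N$. Local classical shadows [3] give an unbiased estimate, but the general guarantees remain exponential in $N$ [4]; see also Ref. [5]. Direct fidelity estimation [6] chooses its measurements according to the reference. Recent tests based on conditional states [7] have been made robust for typical references [8], a class that does not cover compact MPS. The closest classical problem is noisy population recovery, which costs $\exp[\Theta(N^{1/3})]$ samples at fixed accuracy [9]. Its hard instances are mixtures, so it does not settle the pure case.

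How far, then, can built-in fidelity estimation go when the target is known only to be pure?

We give matching bounds with exponent $1/5$. They hold for each individual translation-invariant injective MPS, including the cluster and dimer states on a ring, once the tolerance ratio $K$ exceeds $C\ln^3N$. In particular, purity does not make fidelity estimation scalable, but it saves more than any polynomial factor. To our knowledge, neither bound was known.

Section II sets up the task and Sec. III states the results. The proofs are in the appendices.

## II. Procedure

The infidelity of a pure state $\psi$ with a target $\sigma$ is $\mathcal I(\psi,\sigma)=1-\langle\psi|\sigma|\psi\rangle$, which is $1-\mathcal F^2$ in the notation of Ref. [1]. Throughout, $N$ is sufficiently large. The positive constants $c,C$ may change from line to line and depend only on the tensor defining the reference.

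### A. Measurement

Each qubit of each replica is measured along an independent, uniformly random axis. We record the Bloch vectors $x=(x_1,\dots,x_N)$ onto which the qubits collapse. Let $dx$ be the uniform probability measure and $\boldsymbol\tau$ the Pauli matrices. We normalize the outcome vectors so that

$$|x\rangle\langle x|=\bigotimes_j(I+x_j\cdot\boldsymbol\tau),\qquad\int|x\rangle\langle x|\,dx=I .$$

The outcome density is $\mathbb P[\sigma](x)=\langle x|\sigma|x\rangle\le2^N$. If $y$ denotes the outcomes on some of the qubits, $\phi_y=\langle y|\phi\rangle$ is the unnormalized vector left on the others.

A function $o(x)$ is a *symbol* of an operator $O$ if $O=\int o(x)|x\rangle\langle x|dx$. It is then an unbiased estimator of $\operatorname{Tr}\sigma O$. One symbol is always given by the classical shadow [3],

$$o(x)=\operatorname{Tr}(\hat\rho_xO),\qquad\hat\rho_x=\bigotimes_j\tfrac12(I+3x_j\cdot\boldsymbol\tau).\tag{1}$$

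Each factor of $\hat\rho_x$ is Hermitian, with trace $1$ and trace norm $3$.

### B. Reference States

Group the qubits into $m$ cells of fixed size on a ring. Fix $D\times D$ matrices $A^s$, one for each basis state of a cell, whose products of some length $r_0$ span all $D\times D$ matrices. We call

$$|\psi\rangle\propto\sum_{\mathbf s}\operatorname{Tr}(A^{\mathbf s})|\mathbf s\rangle,\qquad A^{\mathbf s}=A^{s_m}\cdots A^{s_1},\tag{2}$$

an *injective chain*. We use two standard facts [10].

First, after a rescaling and a change of gauge, $\sum_sA^{s\dagger}A^s=I$ and the norm of the sum in Eq. (2) tends to $1$.

Second, the chain has a gapped parent Hamiltonian. For an arc $\Lambda$ of cells, let $G_\Lambda$ be the space of vectors $\sum_{\mathbf s}\operatorname{Tr}(XA^{\mathbf s})|\mathbf s\rangle$ on $\Lambda$, with $X$ arbitrary. Let $Q_\Lambda$ project onto its orthogonal complement. There are constants $\ell$ and $\gamma>0$ such that the projectors $h_a=Q_a$, for arcs $a$ of $\ell$ cells, satisfy $h_a\psi=0$ and

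$$\sum_{a\subset\Lambda}h_a\ge\gamma Q_\Lambda\quad(|\Lambda|\ge\ell),\qquad H\equiv\sum_ah_a\ge\gamma\,(I-|\psi\rangle\langle\psi|).\tag{3}$$

### C. Fidelity Estimation

A *rule* reads the outcomes of $n\ge1$ replicas. It then either declines, or accepts and reports a pure state $\tilde\psi$. It may be randomized, may know $\psi$, and may use unlimited computation. We call it *valid at $\psi$* if, for every pure target $\phi$:

1. When $\mathcal I(\psi,\phi)\le\epsilon$, it accepts with probability at least $2/3$.
2. The probability that it accepts with $\mathcal I(\tilde\psi,\phi)\ge K\epsilon$ is at most $1/3$.

Any scheme that trains a model and stops at a fidelity criterion is a rule once its budget is capped at $n$. The rules we construct always report $\tilde\psi=\psi$.

Let $n_{\rm pure}$ be the least $n$ for which a valid rule exists. Let $n_{\rm mix}$ be the same quantity when the two conditions are required for all mixed targets. We always assume

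$$K>1,\qquad\epsilon\ge1/N,\qquad K\epsilon\le1/4 .$$

## III. Bounds on the Number of Replicas

### A. Efficiency

**Theorem 1.** If $\psi$ is an injective chain, a product state, or a W state with arbitrary local phases, then

$$\ln n_{\rm pure}\ge c\,(N/K^2)^{1/5}(\ln N)^{-2/5}-C\ln N .$$

**Theorem 2.** If $\psi$ is an injective chain and $K\ge C\ln^3N$, then

$$\ln n_{\rm pure}\le C\,(N/K^2)^{1/5}\ln^2N+C\ln N .$$

The exponent comes from balancing two costs. Split the target at an energy $w$ of $H$. The weight above $w$ can be bounded, to within a factor $K$, by an energy filter that costs $\exp[O((N/K^2w^2)^{1/3})]$ replicas. Below $w$, a pure target has a single vector in a space of dimension $N^{O(w)}$. We build a bounded test for each possible vector and evaluate all the tests on $N^{O(w)}$ replicas. The two costs meet at $w\approx(N/K^2)^{1/5}$.

Conversely, a random superposition of states with about $w$ errors behaves as a mixture until $e^{\Omega(w)}$ replicas have been measured. This is why the balance cannot be improved.

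### B. Additive Fidelity Estimation

For product references we can remove the restriction on $K$ at fixed accuracy and estimate the fidelity itself.

**Theorem 3.** Let $\psi$ be a product state and fix $0<\delta<1/16$. Let $n$ be the least number of replicas from which $|\langle\psi|\phi\rangle|^2$ can be estimated within $\delta$, with probability $2/3$, for every pure $\phi$. Then

$$c\,(N/\ln N)^{1/5}\le\ln n\le C_\delta\,N^{1/5}\ln N .$$

### C. Robustness

The same lemmas show what happens if the target may be mixed. The exponent here is the known one of population recovery [9], and we record the statement for comparison.

**Proposition 4.** For the references of Theorem 1,

$$\ln n_{\rm mix}\ge c\,(N/K^2)^{1/3}(\ln N)^{-2/3}-C\ln N .$$

For an injective chain and $K\ge6$, $\;n_{\rm pure}\le n_{\rm mix}\le C\epsilon^{-2}\exp[C(N/K^2)^{1/3}]$.

Consider the criterion $\mathcal F=0.995$ of Ref. [1], so that $K\epsilon\approx0.01$, with an injective chain as reference. For $\epsilon=N^{-1/2}$, Proposition 4 gives a valid rule with $O(N)$ replicas. If $\epsilon\sqrt N/\ln^{7/2}N\to\infty$, Theorem 1 excludes every polynomial budget. Thus $N^{-1/2}$ is, up to logarithms, the largest preparation error that a scalable stopping rule can always tolerate.

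This does not contradict the simulations of Ref. [1]. Our bounds are asymptotic, and our hard targets carry a small random admixture that is not restricted to be a compact MPS.

## IV. Conclusion and Outlook

On uniformly random local bases, certifying a pure target against an injective chain follows a fifth-root law for $K\ge C\ln^3N$. A scalable certificate with constant tolerance therefore needs either a stronger promise than purity or different measurements. Different measurements can help greatly: a product reference can simply be measured in its own basis.

We have not proved the exponent-$1/5$ upper bound for entangled chains with $K<C\ln^3N$, nor any upper bound for W states. Theorems 2 and 3 count replicas only, and their classical processing is inefficient. It is also open whether Theorem 1 holds for every MPS of bounded bond dimension.

## Appendix A: Two Properties of Injective Chains

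For a vector-valued function of outcomes, write $\|\Psi\|_2^2=\int\|\Psi(y)\|^2dy$.

**Lemma 1.** Let $r=\lceil C\ln N\rceil$ with $C$ large enough. Choose arcs, called windows, separated by gaps of at least $r$ cells, and let $y$ be the outcomes in the gaps. Then $\psi_y=\sum_{k\ge0}\Psi_k(y)$, where every $\Psi_k(y)$ is a product over the windows $\Lambda$ of vectors in $G_\Lambda$, and $\sum_{k\ge1}\|\Psi_k\|_2\le1/N$.

*Proof.* The case $D=1$ is trivial. Otherwise we use the exterior-square argument for purification of quantum trajectories [11]. A measured gap contributes the matrix $B(y)=\sum_{\mathbf s}\langle y|\mathbf s\rangle A^{\mathbf s}$, and $\int B^\dagger B\,dy=I$. For orthonormal $u,v$,

$$\int\|Bu\wedge Bv\|\,dy\le\int\|Bu\|\,\|Bv\|\,dy\le1 .$$

Equality requires $\langle Bu|Bv\rangle=0$ for all $y$. The operators $|y\rangle\langle y|$ span all matrices, so this would give $\langle A^{\mathbf s}u|A^{\mathbf s'}v\rangle=0$ for all words. At length $r_0$ this is impossible. By compactness, the integral at that length is at most some $q<1$, uniformly in $u,v$.

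The vector $Bu\wedge Bv$ is again a wedge of two vectors, so the bound can be iterated. The second singular value obeys $s_2^2\le s_1s_2\le\sum_{i<j}\|Be_i\wedge Be_j\|$. For a gap of at least $r$ cells we obtain

$$\int s_2(B)^2dy\le\eta^2\equiv D^2q^{\lfloor r/r_0\rfloor}.$$

Write the singular value decomposition as $B=\sum_{i=1}^DR_i$, with terms of rank at most one in decreasing order. Then $\int R_1^\dagger R_1\le I$, and $\int R_i^\dagger R_i\le\eta^2I$ for $i\ge2$.

Insert these sums into Eq. (2). Each choice of one term per gap gives a product vector of the required form. Let $\Psi_0$ be the choice of $R_1$ in every gap. If $j$ gaps use another term, the norm is at most $2D\eta^j$. This follows from $|\operatorname{Tr}X|^2\le D\operatorname{Tr}X^\dagger X$ by summing out one matrix factor at a time. These norms add up to at most $2D[(1+D\eta)^N-1]\le1/N$. ∎

**Lemma 2.** For $w\ge1$, the eigenvectors of $H$ with energy at most $w$ span a space of dimension at most $N^{Cw}$.

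*Proof.* Cut the ring open and halve it repeatedly until the arcs have lengths in $[\ell,2\ell)$. This gives a binary tree of depth $O(\ln N)$. If $\Lambda'\subset\Lambda$, then $Q_{\Lambda'}\le Q_\Lambda$, so all projectors on the tree commute. Applying Eq. (3) at each level shows that their sum $H'$ satisfies $H'\le C(\ln N)H$.

A joint eigenspace is labelled by the nodes with $Q_\Lambda=1$. This set is closed under taking ancestors, and there are at most $4^j$ such sets of size $j$. Given one, its leaves of the tree and the maximal nodes outside it partition the chain into at most $j+1$ arcs. Each arc either has bounded length or is confined to $G_\Lambda$, of dimension at most $D^2$. The eigenvalue $j$ of $H'$ thus has multiplicity at most $C^{j+1}$. The min–max principle gives the claim. ∎

## Appendix B: Proof of the Lower Bounds

Say that $\psi$ has *$M$ free qubits* if there is a set $J$ of $M$ qubits with the following property. With $y$ the outcomes outside $J$, we have $\psi_y=\sum_k\Psi_k(y)$, where each $\Psi_k(y)$ is a product vector on $J$ and $\sum_k\|\Psi_k\|_2\le N$.

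Product and W states have $M=N$. Injective chains have $M\ge cN/\ln N$: apply Lemma 1 to single cells, and measure all but one qubit of each. Set

$$X=\frac{M}{2\cdot10^5K^2\ln M}.$$

We prove

$$\ln n_{\rm pure}\ge\tfrac13X^{1/5}-C\ln N,\qquad\ln n_{\rm mix}\ge X^{1/3}-C\ln N.\tag{B1}$$

This gives Theorem 1 and the lower bound in Proposition 4. It also gives the lower bound in Theorem 3, because an estimator with error $\delta<1/16$ yields a valid rule for $\epsilon=1/8$, $K=2$.

### 1. One qubit

For complex $z$, let $\mathcal D_z(Y)=(1-z)Y+z\operatorname{Tr}(Y)I/2$. The key point is that the following bound has no term of first order in $z$, even for off-diagonal operators.

**Lemma 3.** For unit vectors $u,v\in\mathbb C^2$ and $0<|z|=R\le1/16$,

$$\big\|\mathbb P[\mathcal D_z(|u\rangle\langle v|)]\big\|_1\le e^{10R^2\ln(1/R)}.$$

*Proof.* Choose the phase so that $\kappa=\langle v|u\rangle\ge0$, and let $s^2=1-\kappa^2$. In suitable Cartesian coordinates on the sphere, the function in question is

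$$F=\kappa+(1-z)(x_3-isx_2).$$

Use the weight $W=1+\beta x_3$ with $\beta=(1-R)\kappa$. Since $\int W=1$ and $\int F=\kappa$, the Cauchy–Schwarz inequality gives

$$\|F\|_1^2\le\int\frac{|F|^2}W=\kappa^2+\int\frac{|F-\kappa W|^2}W\le\kappa^2+(s^2+2R)^2\int\frac{x_3^2}W+(1+R)^2s^2\int\frac{x_2^2}W .$$

The cross term vanishes because it is odd in $x_2$. As $x_3$ is uniform on $[-1,1]$,

$$\int\frac{x_2^2}W=\frac12\int\frac{1-x_3^2}{1-\beta^2x_3^2}\le\frac12,\qquad\int\frac{x_3^2}W=\sum_{k\ge0}\frac{\beta^{2k}}{2k+3}\le\min\Big\{\frac1{3s^2},\,\ln\frac1R\Big\}.$$

Now use $(s^2+2R)^2\le\frac54s^4+20R^2$ and $\frac5{12}+\frac12(\frac{17}{16})^2<1$. The result is $\|F\|_1^2\le1+20R^2\ln(1/R)$. ∎

### 2. Many qubits

Let $\rho_z$ be $|\psi\rangle\langle\psi|$ with $\mathcal D_z$ applied to each qubit of $J$. Apply Lemma 3 to each factor of $|\Psi_k(y)\rangle\langle\Psi_{k'}(y)|$, integrate over $y$, and sum over $k,k'$. This gives

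$$\|\mathbb P[\rho_z]\|_1\le N^2e^{10MR^2\ln(1/R)}\qquad(|z|=R\le1/16).\tag{B2}$$

For $p\in[0,1]$, expand $\rho_p$ over the set $S$ of depolarized qubits. The corresponding state has operator norm at most $2^{-|S|}$, so

$$\|\rho_p\|\le(1-p/2)^M\le e^{-Mp/2}.\tag{B3}$$

### 3. Two mixed targets

We match moments, in the spirit of Ref. [9]. Take positive integers $L,w$ with $L^3w^2\le X$, and put

$$a=2w/M,\qquad b=8KL^2a,\qquad R=8b .$$

The choice of $X$ ensures $1/M\le R\le1/16$ and $10MR^2\ln(1/R)\le L$.

Let $p_0,\dots,p_L$ be the extremal points of the Chebyshev polynomial $T_L$, transplanted to $[a,b]$. Let $\alpha_j$ be the Lagrange weights, so that $q(0)=\sum_j\alpha_jq(p_j)$ for all polynomials of degree at most $L$. They sum to $1$ and alternate in sign. Therefore

$$\sum_j|\alpha_j|=T_L\Big(\frac{b+a}{b-a}\Big)\le\cosh\Big(2L\sqrt{\frac a{b-a}}\Big)\le1+\frac1{2K}.$$

Write $\alpha_j^\pm$ for the positive and negative parts. Then $\nu=\sum_j\alpha_j^-\le1/(4K)$. With $t=3K\epsilon\le3/4$, define the states

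$$\sigma_{\rm good}=(1-t\nu)\rho_0+t\sum_j\alpha_j^-\rho_{p_j},\qquad\sigma_{\rm bad}=(1-t-t\nu)\rho_0+t\sum_j\alpha_j^+\rho_{p_j}.$$

By Eq. (B3), each is a rank-one operator plus an operator of norm at most $e^{-w}$. Moreover,

$$\mathcal I(\psi,\sigma_{\rm good})\le\tfrac34\epsilon,\qquad\mathcal I(\tilde\psi,\sigma_{\rm bad})\ge3K\epsilon(1-e^{-w})\quad\text{for every }\tilde\psi.\tag{B4}$$

Their difference is $t(\rho_0-\sum_j\alpha_j\rho_{p_j})$, in which the Taylor terms of $\rho_z$ up to degree $L$ cancel. By Eq. (B2) and Cauchy's estimate, the $k$th coefficient of $\mathbb P[\rho_z]$ has $L^1$ norm at most $N^2e^LR^{-k}$. Hence

$$\|\mathbb P[\sigma_{\rm good}]-\mathbb P[\sigma_{\rm bad}]\|_1\le2N^2e^L\sum_{k>L}8^{-k}\le N^2e^{-L}.\tag{B5}$$

By Eq. (B4), a rule valid for mixed targets accepts these two states with probabilities that differ by at least $1/3$. Taking $w=1$ and $L=\lfloor X^{1/3}\rfloor$ proves the second bound in Eq. (B1), which is empty if $X<1$.

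### 4. Pure targets

Take $w=L=\lfloor X^{1/5}\rfloor$ and $\lambda=e^{-L}$. We may assume $L\ge2$. Let $\sigma=\sum_k\lambda_k|e_k\rangle\langle e_k|$ be either of the two states, with decreasing eigenvalues. Weyl's inequality gives $\lambda_k\le\lambda$ for $k\ge2$. Draw once the unit vector

$$\phi=\sqrt{\lambda_1}\,e_1+\sum_{k\ge2}\sqrt{\lambda_k}\,e^{2\pi i\Phi(\xi_k)}e_k ,$$

where the $\xi_k$ are independent standard Gaussians and $\Phi$ is their distribution function. All replicas are copies of this $\phi$.

The mean of $|\phi\rangle\langle\phi|$ is $\sigma$, and $\xi\mapsto\phi$ is $\sqrt{2\pi\lambda}$-Lipschitz. For Hermitian $O$ with $\|O\|\le1$ and real $s$, Gaussian concentration gives

$$\mathbb E\exp\big[s(\langle\phi|O|\phi\rangle-\operatorname{Tr}\sigma O)\big]\le e^{4\pi\lambda s^2}.\tag{B6}$$

*The data look mixed.* We argue by mutual information, as in Ref. [12]. Since $\mathbb P[\phi]\le2^N$, the first $j$ outcomes carry information at most $jN\ln2$ about $\xi$. By Eq. (B6) and the variational formula for relative entropy, a posterior at relative entropy $d$ from the prior shifts the mean of any $\langle\phi|O|\phi\rangle$ by at most $\sqrt{16\pi\lambda d}$. The posterior mean $\bar\sigma_j$ of $|\phi\rangle\langle\phi|$ therefore satisfies

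$$\mathbb E\|\bar\sigma_j-\sigma\|_1\le6\sqrt{jN\lambda}.$$

The next outcome has conditional density $\mathbb P[\bar\sigma_j]$. Coupling the outcomes one at a time shows that the law of all $n$ is within total variation $3\sqrt{n^3N\lambda}$ of $\mathbb P[\sigma]^{\otimes n}$.

*The good ensemble is accepted.* By Eqs. (B4) and (B6), the probability that $\mathcal I(\psi,\phi)>\epsilon$ is at most $e^{-\epsilon^2/(256\pi\lambda)}\le CN^2\lambda$. A valid rule thus accepts with probability at least $2/3-CN^2\lambda$.

*The bad ensemble is not.* For fixed $\tilde\psi$, the mean of $\mathcal I(\tilde\psi,\phi)$ is at least $2K\epsilon$. It falls below $K\epsilon$ with probability at most $p_*=e^{-\epsilon^2/(16\pi\lambda)}$. Let $p$ be the probability that the rule accepts with $\mathcal I(\tilde\psi,\phi)<K\epsilon$. Compare the joint law of $\phi$ and the output with the product of their marginals. Data processing gives

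$$p\ln(1/p_*)\le(nN+1)\ln2 ,$$

so $p\le CnN^3\lambda$. A valid rule thus accepts with probability at most $1/3+CnN^3\lambda$.

Combining these three statements with Eq. (B5),

$$\tfrac13\le6\sqrt{n^3N\lambda}+CnN^3\lambda .$$

Hence $n^3N^3\ge ce^L$, which is the first bound in Eq. (B1). ∎

## Appendix C: Proof of the Upper Bounds for Injective Chains

### 1. An energy filter

**Lemma 4.** For every $E_*>0$ there is a function $g$ with $g(0)=0$ and

$$\frac E{E+3E_*}\le g(E)\le1\qquad(E\ge0),$$

such that $g(H)$ has a symbol bounded by $C\exp[C(N/E_*^2)^{1/3}]$.

*Proof.* We first show, by a cluster expansion as in Ref. [13], that

$$|\operatorname{Tr}(\hat\rho_xe^{itH})|\le e^{C_1Nt^2}\qquad\text{for all }x\text{ and real }t.\tag{C1}$$

For $|t|$ above any fixed threshold, this follows from $\|\hat\rho_x\|_1=3^N$.

For small $t$, subtract the real number $\operatorname{Tr}(\hat\rho_xh_a)$ from each $h_a$. This changes only a phase and keeps the terms bounded. Expand the exponential. For a set $\Gamma$ of terms, let $Z(\Gamma)$ be the contribution of the words that use each member of $\Gamma$ and no other term.

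Terms with disjoint supports commute and $\hat\rho_x$ is a product, so $Z$ factorizes over the connected components of $\Gamma$. We have $|Z(\Gamma)|\le[C(e^{C|t|}-1)]^{|\Gamma|}$. For a single term the first order vanishes, so $|Z(\Gamma)|\le Ct^2$. There are at most $NC^j$ connected sets of size $j$. Thus

$$\Big|\sum_\Gamma Z(\Gamma)\Big|\le\prod_{\Gamma\ \rm connected}(1+|Z(\Gamma)|)\le e^{CNt^2},$$

which proves Eq. (C1).

Now let $W^2=16C_1N$ and $g=1-f$, where

$$f(E)=\frac{\sin^2\sqrt{E/E_*}}{E/E_*}\,e^{-E^2/W^2}.$$

The bounds on $g$ follow from $\sin^2\theta/\theta^2\le1/(1+\theta^2/3)$.

The first factor of $f$ is entire and bounded by $e^{2\sqrt{|E|/E_*}}$. Write $f(E)=\int\hat f(t)e^{itE}dt$, and shift the integral defining $\hat f(t)$ to the line $\operatorname{Im}E=-tW^2/2$. There the integrand has modulus at most

$$\exp\Big[2\sqrt{|E|/E_*}-\frac{|E|^2}{W^2}\Big]\le\exp\Big[\tfrac32(W/E_*)^{2/3}-\frac{|E|^2}{2W^2}\Big].$$

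Hence $|\hat f(t)|\le W\exp[\frac32(W/E_*)^{2/3}-t^2W^2/8]$. Integrating this against Eq. (C1) bounds the symbol (1) of $f(H)$ as claimed. ∎

### 2. A bounded test for any one error vector

**Lemma 5.** For every unit vector $\chi\perp\psi$ there is an operator $0\le O\le I$, with a symbol bounded by $C$, such that

$$\langle\psi|O|\psi\rangle\le N^{-2},\qquad\langle\chi|O|\chi\rangle\ge\mu\equiv c/\ln^3N .$$

*Proof. One excitation.* Consider a product state $\Omega=\bigotimes_i|0_i\rangle$ on windows of $\ell$ cells. Call window $i$ excited if it is orthogonal to $|0_i\rangle$. A unit vector with exactly one excited window has the form

$$\beta=\sum_i\beta_i|1_i\rangle\otimes\bigotimes_{j\ne i}|0_j\rangle,\qquad\beta_i\ge0,\quad\sum_i\beta_i^2=1,$$

with unit vectors $|1_i\rangle\perp|0_i\rangle$. Put $\alpha_i=\arctan\beta_i$ and

$$U(\theta)=\bigotimes_i\exp\big[\alpha_i(e^{i\theta}|1_i\rangle\langle0_i|-\text{h.c.})\big],\qquad V=\int_0^{2\pi}e^{-i\theta}U(\theta)\frac{d\theta}{2\pi}.$$

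The vector $U(\theta)\Omega$ is a polynomial in $e^{i\theta}$, and $U(\theta)^\dagger=U(\theta+\pi)$. It follows that $V^\dagger\Omega=0$ and $V\Omega=\prod_i(1+\beta_i^2)^{-1/2}\,\beta$. Thus $O_\beta=VV^\dagger$ satisfies

$$O_\beta\Omega=0,\qquad e^{-1}|\beta\rangle\langle\beta|\le V|\Omega\rangle\langle\Omega|V^\dagger\le O_\beta\le I.\tag{C2}$$

Each factor of $U(\theta)U(\theta')^\dagger$ equals $I+iY_i+O(\alpha_i^2)$, with $Y_i$ Hermitian of norm at most $2\alpha_i$. In its symbol (1) the first-order term is imaginary, so the modulus is at most $1+C\alpha_i^2$. Since $\sum_i\alpha_i^2\le1$, the symbol of $O_\beta$ is bounded by a constant.

*Reduction to a product reference.* Color the terms $h_a$ with $O(\ln N)$ colors, so that arcs of one color are separated as in Lemma 1. Let $\Pi_j$ be the product of $I-h_a$ over color $j$.

Each $h_a$ commutes with all but at most $2\ell$ others. In this situation the detectability lemma [14] states that, for any order of the product,

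$$\Big\|\prod_a(I-h_a)\chi\Big\|^2\le\frac1{1+\gamma/(2\ell)^2}.$$

Telescoping gives $\sum_j\|(I-\Pi_j)\chi\|\ge c$. Fix a color whose projector $\Pi$ has $\|(I-\Pi)\chi\|^2\ge c/\ln^2N$, and take its arcs as windows.

Let $\Omega_y$ be the normalized vector $\Psi_0(y)$ of Lemma 1. If that vector vanishes, use any unit product vector in the range of $\Pi$. Then $|\Omega_y\rangle\langle\Omega_y|\le\Pi$, and so

$$\int\big\|(I-|\Omega_y\rangle\langle\Omega_y|)\chi_y\big\|^2dy\ge c/\ln^2N.\tag{C3}$$

*Isolating one excitation.* Following Ref. [15], choose $j$ uniformly from $1,\dots,\lceil\log_2N\rceil+1$, and put each window in a set $S$ with probability $2^{-j}$. Any fixed nonempty set of windows meets $S$ exactly once with probability at least $c/\ln N$.

Let $P_{S,y}$ project onto the states with exactly one window of $S$ excited relative to $\Omega_y$. By Eq. (C3) and averaging, some fixed $S$ satisfies $\int\|P_{S,y}\chi_y\|^2dy\ge c/\ln^3N$.

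Let $y'$ consist of $y$ and the outcomes in the windows outside $S$. Let $\beta(y')$ be the normalized vector $P_{S,y}\chi_{y'}$, and set

$$O=\int|y'\rangle\langle y'|\otimes O_{\beta(y')}\,dy',$$

with integrand zero where that vector vanishes. Then $0\le O\le I$, and $O$ has a bounded symbol. By Eq. (C2),

$$\langle\chi|O|\chi\rangle\ge e^{-1}\int\|P_{S,y}\chi_y\|^2dy\ge\mu .$$

Finally, each $O_{\beta(y')}$ annihilates the factor of $\Omega_y$ on $S$. Therefore $\langle\psi|O|\psi\rangle\le\|\psi_y-\Psi_0\|_2^2\le N^{-2}$. ∎

### 3. The rule

Put $K'=\mu K/400$, which is at least $1$ under the hypothesis of Theorem 2. Let $w=\lceil(N/K^2)^{1/5}\rceil$, and take $g$ from Lemma 4 with $E_*=K'w$.

Let $\mathcal H_w$ be the span of the eigenvectors of $H$ with energies in $(0,w]$. By Lemma 2, its unit sphere has a $\frac12\sqrt\mu$-net with at most $\exp(N^{Cw})$ points. Attach to each point the operator $O$ of Lemma 5.

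Estimate the expectations of $g(H)$ and of all these operators by the sample means of their symbols, on the same data. By Hoeffding's inequality and a union bound, all estimates are within $\epsilon$ with probability at least $2/3$ when

$$n=C\epsilon^{-2}\Big(N^{Cw}+\exp\big[C(N/E_*^2)^{1/3}\big]\Big).$$

This $n$ obeys the bound of Theorem 2. The rule accepts and reports $\psi$ if no estimate exceeds $5\epsilon$. We check it on the event that all estimates are accurate.

If $\mathcal I(\psi,\phi)\le\epsilon$, then $\langle g(H)\rangle\le\epsilon$. Also $\|O^{1/2}\phi\|\le N^{-1}+\sqrt\epsilon\le2\sqrt\epsilon$ for every $O$. So the rule accepts.

Conversely, if the rule accepts, all true expectations are at most $6\epsilon$. Write $\phi=\alpha\psi+\chi+\zeta$, where $\chi\in\mathcal H_w$ and $\zeta$ has energies above $w$. There $g\ge1/(4K')$, so $\|\zeta\|^2\le24K'\epsilon$. If $\chi\ne0$, the net point nearest to $\chi/\|\chi\|$ gives

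$$\tfrac12\sqrt\mu\,\|\chi\|\le\|O^{1/2}\chi\|\le\sqrt{6\epsilon}+N^{-1}+\|\zeta\|\le9\sqrt{K'\epsilon}.$$

Thus $\mathcal I(\psi,\phi)=\|\chi\|^2+\|\zeta\|^2\le348K'\epsilon/\mu<K\epsilon$. This proves Theorem 2.

For the upper bound in Proposition 4, use the filter alone with $E_*=\gamma K/20$, and accept if its estimate is at most $2\epsilon$. Every target with $\mathcal I\le\epsilon$ passes. By Eq. (3), any target that passes, pure or mixed, has $\mathcal I\le3\epsilon(1+3E_*/\gamma)<K\epsilon$ when $K\ge6$. ∎

## Appendix D: Proof of the Upper Bound for Product References

By rotation invariance, take $\psi=|0\cdots0\rangle$. Let $\hat n$ count the qubits in state $|1\rangle$, and use the coordinates $z_j=\langle x_j|1\rangle/\langle x_j|0\rangle$. A vector $\phi$ becomes the multi-affine polynomial $\phi(z)=\sum_S\phi_S\prod_{j\in S}z_j$. If $T$ has symbol $\omega$, then

$$\langle\phi|T|\phi\rangle=\mathbb E_0\big[\omega(z)|\phi(z)|^2\big],$$

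where $\mathbb E_0$ refers to $\mathbb P[\psi]$. Under this law the $z_j$ are independent, with density $\frac2\pi(1+|z|^2)^{-3}$.

### 1. A correlation inequality

**Lemma 6.** Let $\beta$ be a unit vector and $a>0$. Let $\omega\propto e^{-a|\beta\cdot z|^2}$, normalized by $\mathbb E_0\omega=1$. Then, for every multi-affine $f$,

$$\omega\le1+a,\qquad\mathbb E_0[\omega|\beta\cdot z|^2]\le1/a,\qquad\mathbb E_0[\omega|f|^2]\le\mathbb E_0|f|^2 .$$

*Proof.* We use the Gaussian-mixture method of Ref. [16]. Each $z_j$ is a circular complex Gaussian with an independent random variance $v_j$, where $1/v_j$ has density $ue^{-u}$. In particular $\mathbb Ev_j=1$. Given $v$, the mean of $e^{-a|\beta\cdot z|^2}$ is

$$\Big(1+a\sum_j|\beta_j|^2v_j\Big)^{-1}.$$

Jensen's inequality gives the first claim.

Given $v$, reweighting by $\omega$ produces a circular Gaussian $z'$ with smaller covariance, and $\beta\cdot z'$ has variance at most $1/a$. This gives the second claim.

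Still given $v$, we can write $z=z'+z''$ in distribution, with $z''$ an independent circular Gaussian. As $f$ is holomorphic, the average of $f(z'+z'')$ over $z''$ is $f(z')$. By Jensen's inequality,

$$\mathbb E_0[\omega|f|^2\mid v]\le\mathbb E_0[\omega\mid v]\;\sum_S|f_S|^2\prod_{j\in S}v_j .$$

The first factor decreases in each $v_j$ and the second increases. Such functions of independent variables are negatively correlated (Harris's inequality). This gives the third claim. ∎

### 2. Removing one vector

**Lemma 7.** Let $\|\chi\|\le1$, $a>0$, and let $m$ be a positive integer. There is an operator $T_\chi$ with $|\psi\rangle\langle\psi|\le T_\chi\le I$ and a symbol $0\le\omega\le(1+a)^m$, such that

$$\langle\chi|T_\chi|\chi\rangle\le|\langle\psi|\chi\rangle|^2+\frac2a+\frac{2\langle\chi|\hat n|\chi\rangle}m .$$

*Proof.* Assign the qubits independently and uniformly to $m$ ordered groups. Call a nonempty set $S$ good if the last group it meets contains just one of its elements. For $|S|=k$ this has probability

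$$\frac km\sum_{j=0}^{m-1}(j/m)^{k-1}\ge(1-1/m)^k\ge1-k/m .$$

We can therefore fix an assignment for which the part of $\chi$ on the remaining nonempty sets has $\|\chi_{\rm bad}\|^2\le\langle\chi|\hat n|\chi\rangle/m$. Sorting the good monomials by their last group,

$$\chi(z)=\chi_\emptyset+\sum_{j=1}^m\beta_j\cdot z^{(j)}+\chi_{\rm bad}(z).$$

Here $z^{(j)}$ collects the variables of group $j$, and the entries of $\beta_j$ are multi-affine in the earlier groups.

Let $\omega_j$ be the weight of Lemma 6 on group $j$ for the direction $\beta_j/|\beta_j|$, with $\omega_j=1$ if $\beta_j=0$. Let $T_\chi$ have symbol $\omega=\prod_j\omega_j$. Applying Lemma 6 to the groups from last to first gives $0\le T_\chi\le I$. Since $\mathbb E_0\omega=1$, we also have $T_\chi\psi=\psi$, and hence $T_\chi\ge|\psi\rangle\langle\psi|$.

Under the law reweighted by $\omega$, the terms $\beta_j\cdot z^{(j)}$ are martingale differences, because $\omega_j$ is invariant under a common phase rotation of $z^{(j)}$. So

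$$\mathbb E_0\Big[\omega\Big|\sum_j\beta_j\cdot z^{(j)}\Big|^2\Big]\le\frac1a\sum_j\mathbb E_0[\omega|\beta_j|^2]\le\frac1a\sum_j\mathbb E_0|\beta_j|^2\le\frac1a .$$

The middle step applies $T_\chi\le I$ to the entries of $\beta_j$. Thus $\|T_\chi^{1/2}(\chi-\chi_\emptyset\psi)\|\le a^{-1/2}+\|\chi_{\rm bad}\|$, and the claim follows. ∎

### 3. The estimator

Put $w=N^{1/5}$, $a=16/\delta$ and $m=\lceil16w/\delta\rceil$. Consider the vectors $\chi=e^{-\hat n/w}\phi$ with $\|\phi\|=1$. They satisfy $\langle\chi|\hat n|\chi\rangle\le w$. They also lie within $\delta/64$ of the subspace $\hat n\le w\ln(64/\delta)$, which has dimension at most $N^{C_\delta w}$. This set therefore contains a $\delta/16$-net $\mathcal N$ of itself with $\ln|\mathcal N|\le N^{C_\delta w}$.

Let $S_\chi=e^{-\hat n/w}T_\chi e^{-\hat n/w}$. Every $S_\chi$ dominates $|\psi\rangle\langle\psi|$. Applying Lemma 7 at the net point nearest to $e^{-\hat n/w}\phi$, we obtain for every pure target

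$$|\langle\psi|\phi\rangle|^2\le\min_{\chi\in\mathcal N}\langle\phi|S_\chi|\phi\rangle\le|\langle\psi|\phi\rangle|^2+\tfrac38\delta.\tag{D1}$$

It remains to estimate these expectations. For $0\le t\le1$, the operator $e^{-t\hat n}$ replaces $\phi(z)$ by $\phi(e^{-t}z)$. A change of variables shows that $e^{-t\hat n}T_\chi e^{-t\hat n}$ has the symbol

$$\omega(e^tz)\prod_jr_t(z_j),\qquad r_t(z)=e^{2t}\Big(\frac{1+|z|^2}{1+e^{2t}|z|^2}\Big)^3.\tag{D2}$$

The one-qubit operator with symbol $r_t$ is $\operatorname{diag}(1,e^{-2t})\le I$. Since $r_t^2=2r_t-1+(r_t-1)^2$ and $|r_t-1|\le Ct$, the operator with symbol $r_t^2$ is at most $(1+Ct^2)I$. The symbol (D2) thus has second moment at most $(1+a)^{2m}e^{CNt^2}$ in every state.

The value $t=1/w$ is too expensive, so we reach it by extrapolation from smaller $t$. For an integer $s\ge1$ and a sum $Y$ of $s$ independent random signs, $\xi^s=\mathbb E\,T_{|Y|}(\xi)$, where $T_j$ is the Chebyshev polynomial. Dropping the terms with $|Y|>d$ changes this by at most $2e^{-d^2/2s}$ on $[-1,1]$ [17]. The truncated polynomial $\sum_{k\le d}p_k\xi^k$ has $\sum_k|p_k|\le3^d$.

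Take $s=\lceil w^2\rceil$, $d=\lceil\sqrt{6s\ln N}\rceil$ and $t_k=k/(sw)$, and define

$$\tilde S_\chi=\sum_{k\le d}p_k\,e^{-t_k\hat n}T_\chi e^{-t_k\hat n}.$$

On the block between $\hat n=i$ and $\hat n=i'$, apply the approximation at $\xi=e^{-(i+i')/(sw)}$. The error is at most $2N^{-3}$ per block, so $\|\tilde S_\chi-S_\chi\|\le C/N$.

We have $Nt_d^2\le CN^{1/5}\ln N$, while $m$ and $d$ are at most $C_\delta N^{1/5}\ln N$. Hence $\tilde S_\chi$ has a symbol with second moment at most $\exp(C_\delta N^{1/5}\ln N)$.

Medians of means now estimate all the $\langle\phi|\tilde S_\chi|\phi\rangle$ within $\delta/4$, with probability at least $2/3$, from

$$C\delta^{-2}\ln(2|\mathcal N|)\,\exp(C_\delta N^{1/5}\ln N)\le\exp(C'_\delta N^{1/5}\ln N)$$

replicas. By Eq. (D1), the smallest estimate is within $\delta$ of $|\langle\psi|\phi\rangle|^2$. This completes the proof of Theorem 3. ∎
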